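# Byzantine-Robust Federated Learning under Arbitrary Heterogeneity with Pairwise Aggregation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsa et al. (2025) proposed to defend federated learning against Byzantine clients by minimizing the loss jointly over the model and a sparse vector of client weights. Their objective makes sense for arbitrarily different clients, but their guarantees, like those of robust aggregation rules, need bounded heterogeneity and leave an error floor. We show how to compete with the *global* optimum of this objective with no assumption on heterogeneity. Our method learns weights on pairs of clients and uses an undefended two-client trainer as a black box, for any architecture. With at most $b_f$ attackers, it returns one predictor whose total risk on all but $O(b_f/\gamma)$ honest clients is at most $1+\gamma$ times the optimum, plus an arbitrarily small term. A second setting of the method attains, within a factor of two, the minimax excess risk on all honest clients. The method runs in polynomial time for convex training losses. Its output combines many trained models, and we prove that this is necessary: a black-box method that combines $K$ models needs $\exp(\Omega(b_f/\sqrt K))$ queries, even for smooth convex losses. The exponent is tight up to a logarithmic factor.

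## 1 Introduction

In federated learning (FL), a server trains one predictor on data that stay with the clients. We consider the cross-silo regime, in which the clients have persistent identities and large local datasets. Some of them may be Byzantine, meaning that they send arbitrary messages.

The standard defense replaces gradient averaging with a robust aggregation rule (Blanchard et al., 2017; Yin et al., 2018). Its accuracy depends on how similar the honest clients are. With a fraction $\delta$ of attackers and gradient dissimilarity $\zeta^2$, the squared gradient norm has a floor of order $\delta\zeta^2$ (Karimireddy et al., 2022). If the dissimilarity grows with the gradient, the tolerable fraction of attackers shrinks as well (Allouah et al., 2023). Recent work sharpens the rates under such assumptions (Shi et al., 2025; Gaucher et al., 2026; Ruan et al., 2026).

Several works use other structure. BOBA assumes label skew and clean server data (Bao et al., 2024). Su and Vaidya (2015) allow arbitrary convex losses of one scalar parameter. Qiao (2018) allows arbitrary input distributions but returns a separate classifier for each client. Mansour et al. (2008) merge per-source predictors using the source densities. Cao et al. (2021) vote over models trained on small groups, which is accurate only if those models transfer to the other clients.

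Parsa et al. (2025) introduced FedLAW, which learns client weights together with the model. With its tightest cap on the weights, the objective is a trimmed loss, as in Rousseeuw (1984). It sets a goal that remains meaningful under any heterogeneity: serve nearly every honest client about as well as the best model does. However, the objective is non-convex, and their analysis reaches a neighborhood of a stationary point whose radius depends on the heterogeneity. We ask whether the global goal can be reached efficiently under attack. It can, provided that the predictor may be larger than the model being trained.

**Contributions.**

- We reduce Byzantine-robust learning to attack-free training on two clients. The reduction assumes no similarity between clients, no bound on the attackers' gradients, and no server data.
- Theorem 1 gives two global guarantees. The first competes with the optimum of the FedLAW objective. In particular, if some model fits the honest clients, all but $2b_f$ of them have no error floor. The second bounds the excess risk on all honest clients by the ratio of attackers to honest clients.
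- Theorem 2 shows that black-box methods that output a single model, including FedLAW and gradient aggregation rules, need exponentially many queries for either guarantee. Theorems 2 and 3 together determine the trade-off between queries and predictor size, up to a logarithmic factor in the exponent.

## 2 Notation and Model

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The indicator vector of a set $C$ is $\mathbf 1_C$. A superscript $k$ denotes an epoch, and a bar denotes the average over epochs $k=1,\dots,T$.

### 2.2 Model

There are $n\ge3$ clients. Those in an unknown set $\mathcal H$ of size $n_h\ge1$ follow the protocol. The other $b=n-n_h\le b_f$ clients are Byzantine. They may collude, observe everything, and send anything.

Each honest client $i$ has a distribution $\mathcal D_i$ over examples $\xi=(x,y)$, with expectation $\mathbb E_i$. These may be population distributions. **No relation between them is assumed.**

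A parameter $\theta\in\mathbb R^d$ defines a model $h_\theta$ with values in a real interval $\mathcal A$. Predictions are scored by a loss $\ell(\cdot,y):\mathcal A\to[0,1]$ that is convex in the prediction. For a predictor $F$, we write $\ell(F;\xi)=\ell(F(x),y)$. Training uses a loss $L(\theta;\xi)\ge\ell(h_\theta;\xi)$, which may be unbounded and non-convex. The training loss and the risk of client $i$ are
$$
f_i(\theta)=\mathbb E_i\,L(\theta;\xi),\qquad R_i(F)=\mathbb E_i\,\ell(F;\xi).
$$

For example, let $h_\theta$ be the output of a linear model or a neural network, clipped to $[-1,1]$.

- For regression with $|y|\le1$, take $\ell(p,y)=(p-y)^2/4$, and let $L$ be the same loss before clipping.
- For classification with $y=\pm1$, take $\ell(p,y)=|p-y|/2$, the error probability of a randomized classifier. Let $L$ be half the hinge loss.

Losses that are sums over output coordinates are covered by making the coordinate part of $x$.

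## 3 Byzantine-Robust Federated Learning with Pairwise Weights

### 3.1 Problem Formulation

FedLAW minimizes $\sum_i w_if_i(\theta)$ over $\theta$ and over probability vectors $w$ with at most $s$ nonzero entries, each at most $t$. For $t=1/s$, minimizing over $w$ gives the average of the $s$ smallest losses. Fix a reference set $\Theta\subseteq\mathbb R^d$. For $s\le n_h$, define
$$
\mathrm{OPT}_s=\inf_{\theta\in\Theta}\ \min_{\substack{C\subseteq\mathcal H\\|C|=s}}\frac1s\sum_{i\in C}f_i(\theta),
\qquad
J_s(F)=\min_{\substack{C\subseteq\mathcal H\\|C|=s}}\frac1s\sum_{i\in C}R_i(F).
\tag{1}
$$
Thus $\mathrm{OPT}_{n-b_f}$ is the global value of the FedLAW objective on the clients that follow the protocol. The quantity $\mathrm{OPT}_{n_h}$ is the usual attack-free optimum.

We seek one predictor $F$ whose values $J_s(F)$ compete with these benchmarks. It receives only $x$, and is not told which client $x$ came from.

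### 3.2 Proposed Algorithm

The starting point is that agreement between every two clients can be turned into agreement among all of them. Given a set $S$ with $|S|\ge2$ and predictors $p_{ij}=p_{ji}$ for distinct $i,j\in S$, define
$$
\operatorname{Merge}_S(p)(x)=\max_{i\in S}\ \min_{j\in S\setminus\{i\}}p_{ij}(x).
\tag{2}
$$

**Lemma 1.** *For every $i\in S$ and every example $\xi$,*
$$
\ell(\operatorname{Merge}_S(p);\xi)\le\max_{j\in S\setminus\{i\}}\ell(p_{ij};\xi).
$$

*Proof.* See Appendix A. ∎

Two difficulties remain. First, an attacker can spoil all $n-1$ models that it helps to train. The server handles this by learning weights on pairs. Second, the maximum in Lemma 1 is taken separately for each example, so errors of different pair models can add up. Each client handles this by learning how to divide the weight of each example among its partners.

**The PairLAW algorithm.** The parameters are $b_f$, a price $\lambda\in\{0,1\}$ for excluding a client, and the number of epochs $T$. Let $\eta=\sqrt{8\ln n/T}$. Client $i$ starts with example weights $a^1_{ij}(\xi)=1/(n-1)$ for $j\ne i$. Epoch $k$ has four steps.

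1. **Training.** Each pair $\{i,j\}$ trains a joint model $h^k_{ij}=h^k_{ji}$ with no defense. Client $i$ weights its examples by $a^k_{ij}$, and client $j$ by $a^k_{ji}$. Client $i$ also trains a solo model $g^k_{ij}$ on its own examples with the weights $a^k_{ij}$.

2. **Loss reports.** Client $i$ reports estimates
$$
c^k_{ij}\ \text{ of }\ \mathbb E_i[a^k_{ij}\,\ell(h^k_{ij};\xi)],
\qquad
\tilde c^k_{ij}\ \text{ of }\ \mathbb E_i[a^k_{ij}\,\ell(g^k_{ij};\xi)].
$$
The server replaces negative or missing reports by zero, and missing models by a default model.

3. **Aggregation weights.** The server computes a minimizer $(w^k,z^k)$ of the linear program
$$
\begin{aligned}
\min_{w,z}\quad&\sum_{i=1}^n\sum_{j\ne i}\big[z_{ij}c^k_{ij}+(w_i-z_{ij})\tilde c^k_{ij}\big]+\lambda\sum_{i=1}^n(1-w_i)\\
\text{s.t.}\quad&w\in[0,1]^n,\qquad \textstyle\sum_iw_i\ge n-b_f,\\
&(w_i+w_j-1)_+\le z_{ij}=z_{ji}\le\min\{w_i,w_j\}.
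\end{aligned}
\tag{3}
$$

4. **Example weights.** Client $i$ sets
$$
u^k_{ij}(\xi)=z^k_{ij}\,\ell(h^k_{ij};\xi)+(w^k_i-z^k_{ij})\,\ell(g^k_{ij};\xi)\in[0,1].
\tag{4}
$$
It then takes $a^{k+1}_{ij}(\xi)\propto a^k_{ij}(\xi)\exp(\eta u^k_{ij}(\xi))$, normalized to sum to one over $j\ne i$.

In (3), $w_i$ is the fractional decision to keep client $i$, and $z_{ij}$ stands for the product $w_iw_j$.

There are two outputs. For an integer $m$, let $S$ consist of the $n-m$ clients with the largest $\bar w_i$, and set
$$
F_{\rm trim}=\operatorname{Merge}_S(p),\qquad
p_{ij}=\frac{\sum_kz^k_{ij}h^k_{ij}}{\sum_kz^k_{ij}}.
\tag{5}
$$
The second output is $F_{\rm all}=\operatorname{Merge}_{[n]}(p')$, where
$$
p'_{ij}=\frac1T\sum_{k=1}^T\Big[(1-w^k_i-w^k_j+2z^k_{ij})h^k_{ij}+(w^k_i-z^k_{ij})g^k_{ij}+(w^k_j-z^k_{ij})g^k_{ji}\Big].
\tag{6}
$$

**Remark 1 (Cost).** An epoch consists of $3\binom n2$ training runs, which can proceed in parallel, and one linear program of size $O(n^2)$. The output combines $O(n^2T)$ models, whatever the size of the datasets. If the models are ReLU networks, the output is also a ReLU network, with $O(\log n)$ additional layers.

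**Remark 2 (Origin of the ingredients).** Formula (2) is the two-point interpolation device from the lattice form of the Stone–Weierstrass theorem (Stone, 1948); see also Baker and Pixley (1975). The constraints in (3) are the standard linearization of products (Sherali and Adams, 1990). The rounding in (5) follows the usual treatment of partial vertex cover (Bshouty and Burroughs, 1998). Step 4 is Hedge (Freund and Schapire, 1997), run separately for each example. Conflicts between pairs of distributions also appear in Deng and Qiao (2024).

## 4 Theoretical Analyses

### 4.1 Byzantine-Resilience Analysis

We only assume that training and evaluation work when no attacker takes part.

**Assumption 1.** *There is an accuracy $\varepsilon_0\ge0$ with the following properties.*

**(A1) Attack-free training.** *For a set $S$ of one or two honest clients with example weights $a_i(\xi)\in[0,1]$, the trainer returns a model $h$ with*
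$$
\sum_{i\in S}\mathbb E_i[a_i\,\ell(h;\xi)]\le\inf_{\theta\in\Theta}\sum_{i\in S}\mathbb E_i[a_i\,L(\theta;\xi)]+\varepsilon_0.
$$
*A run that involves a Byzantine client may return any model.*

**(A2) Evaluation.** *Each honest report is within $\varepsilon_0$ of the quantity it estimates.*

**Theorem 1 (Global resilience under arbitrary heterogeneity).** *Suppose Assumption 1 holds, and let*
$$
\varepsilon=3n\varepsilon_0+\sqrt{\frac{\ln n}{2T}}.
$$
*The following bounds hold against every attack.*

1. **(Trimmed objective.)** *If $\lambda=0$ and $2b_f\le m\le n_h-2$, then*
$$
J_{n_h-m}(F_{\rm trim})\le\frac{m+2}{m+2-2b_f}\cdot\frac{n_h}{n_h-m}\,\big(\mathrm{OPT}_{n-b_f}+\varepsilon\big).
\tag{7}
$$

2. **(All honest clients.)** *If $\lambda=1$, then*
$$
\frac1{n_h}\sum_{i\in\mathcal H}R_i(F_{\rm all})\le\mathrm{OPT}_{n_h}+\frac b{n_h}+\varepsilon.
\tag{8}
$$

*Proof.* See Appendix B. ∎

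The first factor in (7) is at most $1+\gamma$ once $m\ge2b_f(1+1/\gamma)$. The second factor only converts a total risk into an average. For a small Byzantine fraction $\delta=b_f/n$, the choice $m\approx\sqrt\delta\,n$ makes their product $1+O(\sqrt\delta)$.

The only additive term in (7) is $\varepsilon$, which is set by the training effort. If $\mathrm{OPT}_{n-b_f}=0$, the risk of all but $2b_f$ honest clients therefore tends to zero with $\varepsilon$. This does not contradict the known error floors, which concern the average over all honest clients.

The bound (8) involves the actual number of attackers, so there is no robustness penalty in the absence of an attack. It also holds with $b_f=n$, so the server needs no estimate of that number.

For neural networks, (A1) is an assumption about ordinary training, and $\Theta$ may consist of a single reference model. For convex losses it can be proved.

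**Corollary 1 (Convex training losses).** *Let $\Theta$ be closed and convex with diameter $D$. Let $L(\cdot;\xi)$ be convex and $G$-Lipschitz, with $GD\ge1$. Given exact weighted losses and subgradients, PairLAW achieves (7) or (8) for any $\varepsilon\in(0,1)$ in $O(n^2G^2D^2\varepsilon^{-4}\log n)$ communication rounds.*

*Proof.* See Appendix B. ∎

Here $G$ and $D$ affect the running time but not the accuracy. The weights $a^k_{ij}(\xi)$ can also be evaluated on a fresh example, so stochastic trainers and sampled reports can be used. Theorem 1 then holds on the event that all honest runs and reports meet the accuracy $\varepsilon_0$.

### 4.2 Optimality Analysis

The first limitation is the two-point argument of Kearns and Li (1993), applied to clients.

**Proposition 1.** *Let $n\ge2b_f$. For every algorithm there is an instance with $b=b_f$ and $\mathrm{OPT}_{n_h}=0$ in which $b_f$ honest clients share one distribution and have expected risk at least $1/2$.*

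*Proof.* See Appendix C. ∎

Hence the term $b/n_h$ in (8) is optimal within a factor of two. Also, a bound of the form (7) must exclude at least $b_f$ honest clients.

We next show that the large predictor is necessary.

**Definition 1.** *A query at $\theta$ reveals, for every example of every client, the label, the prediction $h_\theta(x)$, and the value and gradient of $L(\cdot;\xi)$ at $\theta$. An $(N,K)$ black-box algorithm accesses the data through at most $N$ adaptive queries. It outputs*
$$
F(x)=\psi\big(h_{\theta_1}(x),\dots,h_{\theta_K}(x)\big),
$$
*where $\theta_1,\dots,\theta_K$ are queried points and $\psi:\mathcal A^K\to\mathcal A$ is any function. It may use randomness and unlimited computation.*

FedLAW and gradient aggregation rules are black-box algorithms with $K=1$. PairLAW with a first-order trainer is one with $K=O(n^2T)$.

**Theorem 2 (Small predictors need exponentially many queries).** *Let $1\le b_f\le n/2$ and*
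$$
\sqrt K\,\ln(4N)\le b_f/23.
\tag{9}
$$
*There are a model and losses such that, for every $(N,K)$ black-box algorithm, some instance with $b=b_f$ has the following properties.*

1. *Each $f_i$ is convex and $32(n/b_f)^2$-smooth on $\mathbb R^n$. The honest losses vanish at a common point of $[0,1]^n$.*
2. *The attackers follow the protocol on their own data.*
3. *With probability at least $3/4$, every set of at least $n/2$ honest clients has average risk at least $1/8$.*

*Proof.* See Appendix C. ∎

On these instances, gradient descent drives the total loss of any honest group below $\varepsilon_0$ with $\mathrm{poly}(n/\varepsilon_0)$ queries, so (A1) holds. With one percent of attackers, PairLAW thus reaches average honest risk $1/99+\varepsilon$ with polynomially many queries. A single-model method needs $\exp(\Omega(n))$ queries to get below $1/8$.

For any small constant fraction of attackers and constant $\varepsilon$, Theorem 2 also shows that the $O(n^2\log n)$ models used by PairLAW are optimal up to logarithmic factors.

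The hard instances admit a perfect fit. In that regime we can match the lower bound for every $K$ while excluding the optimal number of clients.

**Theorem 3 (Matching trade-off).** *Suppose that honest reports are exact. Suppose also that training on any group of honest clients gives a model with risk at most $\varepsilon_0$ on each member.*

1. *At most $\binom n2+1$ training runs and polynomial server time give a predictor with risk at most $n\varepsilon_0$ on all but $b$ honest clients.*
2. *For each integer $r\ge2$, at most $(n+1)^{4\lceil(b_f+1)/r\rceil}$ training runs give a predictor that combines $\binom r2$ models and has risk at most $r\varepsilon_0$ on all but $b$ honest clients.*

*Proof.* See Appendix D. ∎

Let $b_f\le n/4$, and consider problems with property 1 of Theorem 2. Let $N^\star(K)$ be the worst-case number of queries needed to reach risk below $1/8$ on all but $b_f$ honest clients, using at most $K$ models. Theorems 2 and 3 give
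$$
\frac{b_f}{23\sqrt K}-\ln4\ \le\ \ln N^\star(K)\ \le\ O\!\Big(\Big(1+\frac{b_f}{\sqrt K}\Big)\ln n\Big).
$$

## 5 Conclusion

Learning weights on pairs of clients makes it possible to compete with the global optimum of the FedLAW objective, under Byzantine attack and arbitrary heterogeneity. The cost is a larger predictor. For black-box methods with polynomially many queries, growth by a factor of about $b_f^2$ is unavoidable.

These are complexity results, and we have not tested the method experimentally. It needs enough local data to train pair models to accuracy $\varepsilon/n$, so it does not provide the sample savings of pooled training. It gives no guarantee on inputs outside the honest distributions, such as backdoor triggers. Whether the first factor in (7) is optimal for efficient algorithms remains open.

## Appendix A: Mathematical Foundations

We use three published facts.

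**Fact 1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider at most $n$ experts with arbitrary gains $u^k_j\in[0,1]$. Start from uniform weights and set $a^{k+1}_j\propto a^k_je^{\eta u^k_j}$, with $\eta=\sqrt{8\ln n/T}$. Then
$$
\max_j\bar u_j\le\frac1T\sum_{k=1}^T\sum_ja^k_ju^k_j+\sqrt{\frac{\ln n}{2T}}.
$$

**Fact 2** (Hoeffding, 1963, Theorem 4). Let $X$ and $Y$ be the sums of equally large samples from a finite population, drawn without and with replacement, respectively. Then $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every continuous convex $\varphi$.

**Fact 3** (Bubeck, 2015, Theorem 3.2). For a convex $G$-Lipschitz function on a closed convex set of diameter $D$, the average of $M$ projected subgradient iterates with step size $D/(G\sqrt M)$ has error at most $GD/\sqrt M$.

**Proof of Lemma 1.** Fix $x$ and $i\in S$, and let $v=\operatorname{Merge}_S(p)(x)$. The term indexed by $i$ in (2) gives $v\ge\min_{j\ne i}p_{ij}(x)$.

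For any $i'\ne i$, symmetry gives
$$
\min_{j\ne i'}p_{i'j}(x)\le p_{i'i}(x)\le\max_{j\ne i}p_{ij}(x).
$$
The same upper bound is immediate for $i'=i$. Thus $v$ lies between the smallest and largest of the values $p_{ij}(x)$, $j\ne i$. A convex function on an interval is at most the larger of its endpoint values. ∎

## Appendix B: Proof of Theorem 1

**Proof roadmap.** We first compare the solution of (3) with a feasible point that gives every Byzantine report the coefficient zero. Hedge then converts the resulting bound on weighted losses into a bound on the worst partner for each example. Lemma 1 transfers that bound to the two outputs.

For $i\in\mathcal H$, define
$$
U_i=\mathbb E_i\max_{j\ne i}\bar u_{ij}(\xi).
$$
The maximum includes Byzantine partners $j$.

**Lemma 2.** *For every $\theta\in\Theta$ and every $C\subseteq\mathcal H$ with $|C|\ge n-b_f$,*
$$
\sum_{i\in\mathcal H}U_i+\lambda\sum_{i=1}^n(1-\bar w_i)\le\sum_{i\in C}f_i(\theta)+\lambda(n-|C|)+n_h\varepsilon.
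\tag{10}
$$

*Proof.* Fix an epoch $k$, and let $V^k$ be the optimal value of (3). The point $w=\mathbf 1_C$, $z_{ij}=w_iw_j$ is feasible. Therefore
$$
V^k\le\sum_{\{i,j\}\subseteq C}(c^k_{ij}+c^k_{ji})+\sum_{i\in C}\sum_{j\notin C}\tilde c^k_{ij}+\lambda(n-|C|).
$$
Every report on the right comes from an honest client and concerns a run with only honest participants. By (A1) and (A2), these reports satisfy
$$
\begin{aligned}
c^k_{ij}+c^k_{ji}&\le\mathbb E_i[a^k_{ij}L(\theta;\xi)]+\mathbb E_j[a^k_{ji}L(\theta;\xi)]+3\varepsilon_0,\\
\tilde c^k_{ij}&\le\mathbb E_i[a^k_{ij}L(\theta;\xi)]+2\varepsilon_0.
\end{aligned}
$$
Each ordered pair $(i,j)$ with $i\in C$ and $j\ne i$ occurs exactly once, and $\sum_{j\ne i}a^k_{ij}(\xi)=1$. Hence
$$
V^k\le\sum_{i\in C}f_i(\theta)+\lambda(n-|C|)+2nn_h\varepsilon_0.
\tag{11}
$$

Now evaluate (3) at its minimizer. The terms with $i\notin\mathcal H$ are nonnegative, so we may discard them. For $i\in\mathcal H$, the coefficients $z^k_{ij}$ and $w^k_i-z^k_{ij}$ are nonnegative and sum to at most one. Thus (A2) and (4) give
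$$
V^k\ge\sum_{i\in\mathcal H}\mathbb E_i\sum_{j\ne i}a^k_{ij}u^k_{ij}+\lambda\sum_{i=1}^n(1-w^k_i)-nn_h\varepsilon_0.
\tag{12}
$$

Fact 1 holds for every sequence of gains. We apply it to each honest client and each example, and take expectations:
$$
U_i\le\frac1T\sum_{k=1}^T\mathbb E_i\sum_{j\ne i}a^k_{ij}u^k_{ij}+\sqrt{\frac{\ln n}{2T}}.
$$
Summing over $i\in\mathcal H$ and using the averages of (11) and (12) over $k$ proves (10). ∎

### B.1 The trimmed objective (Item 1)

Let $\rho_i=1-\bar w_i$. Then $\rho_i\ge0$ and $\sum_i\rho_i\le b_f$.

Fix distinct $i,j\in S$. Each of the $m$ clients outside $S$ has a value of $\rho$ that is at least $(\rho_i+\rho_j)/2$. Therefore $(m+2)(\rho_i+\rho_j)/2\le b_f$. Averaging the constraints of (3) gives
$$
\bar z_{ij}\ge1-\rho_i-\rho_j\ge1-\frac{2b_f}{m+2}=:\tau>0.
$$
In particular, (5) is well defined.

For $i\in S\cap\mathcal H$ and $j\in S\setminus\{i\}$, convexity and nonnegativity of $\ell$ give
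$$
\ell(p_{ij};\xi)\le\frac1{T\bar z_{ij}}\sum_{k=1}^Tz^k_{ij}\,\ell(h^k_{ij};\xi)\le\frac{\bar u_{ij}(\xi)}{\tau}.
$$
By Lemma 1, $R_i(F_{\rm trim})\le U_i/\tau$. Apply Lemma 2 with $\lambda=0$, and take the infimum over $\theta$ and over sets $C$ of size $n-b_f$. This gives
$$
\sum_{i\in S\cap\mathcal H}R_i(F_{\rm trim})\le\frac{(n-b_f)\,\mathrm{OPT}_{n-b_f}+n_h\varepsilon}{\tau}.
$$
Since $|S\cap\mathcal H|\ge n_h-m$, the left side is at least $(n_h-m)J_{n_h-m}(F_{\rm trim})$. Finally, $n-b_f\le n_h$, which proves (7). ∎

### B.2 All honest clients (Item 2)

Suppress the epoch index. Each summand of (6) is a convex combination of $h_{ij},g_{ij},g_{ji},h_{ij}$, with respective coefficients
$$
z_{ij},\qquad w_i-z_{ij},\qquad w_j-z_{ij},\qquad1-w_i-w_j+z_{ij}.
$$
These are nonnegative by the constraints of (3), and the last two sum to $1-w_i$. Convexity and $\ell\le1$ therefore imply
$$
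\ell(p'_{ij};\xi)\le\bar u_{ij}(\xi)+1-\bar w_i.
$$
Since $p'_{ij}=p'_{ji}$, Lemma 1 gives $R_i(F_{\rm all})\le U_i+1-\bar w_i$ for every honest $i$. Lemma 2 with $\lambda=1$ and $C=\mathcal H$ now yields
$$
\sum_{i\in\mathcal H}R_i(F_{\rm all})\le\sum_{i\in\mathcal H}f_i(\theta)+b+n_h\varepsilon.
$$
Taking the infimum over $\theta$ proves (8). ∎

### B.3 Proof of Corollary 1

Choose $\varepsilon_0=\varepsilon/(6n)$ and $T=\lceil2\ln n/\varepsilon^2\rceil$. Each weighted training objective is convex and $2G$-Lipschitz. By Fact 3 and $\ell\le L$, condition (A1) holds after $\lceil(2GD/\varepsilon_0)^2\rceil$ steps. The server stops every run after this many steps, whether or not an attacker takes part. The runs of an epoch are parallel, so multiplying by $T$ gives the stated number of rounds. ∎

## Appendix C: Proofs of Proposition 1 and Theorem 2

### C.1 Proof of Proposition 1

Use clipped linear models on $\mathbb R^2$, with $\ell(p,y)=|p-y|/2$ and $L$ the same loss before clipping. Two groups of $b_f$ clients hold the examples $(e_1,+1)$ and $(e_1,-1)$, respectively. All other clients hold $(e_2,+1)$. Everyone follows the protocol.

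Either of the two groups can be the Byzantine one. In both cases $\mathrm{OPT}_{n_h}=0$, and the output has the same distribution. The risks of the two groups sum to one for every predictor. So one group has expected risk at least $1/2$, and we declare that group honest. ∎

### C.2 Proof of Theorem 2

**Proof roadmap.** We hide the honest minimizer outside a convex body that does not depend on the Byzantine set. A query is unlikely to detect it, and a model that does not detect it serves few clients. Finally, any two clients that no model serves together have examples that the combiner must confuse.

**Step 1: The instances.** Let $\delta=b_f/n$, and let $P$ be the uniform distribution on subsets $B\subseteq[n]$ of size $b_f$. Define
$$
\mathcal K_0=\{\mathbb E_{B\sim Q}\mathbf 1_B:\ Q\text{ is a distribution with }Q\le4NP\},
\qquad
\mathcal K_B=\operatorname{conv}(\mathcal K_0\cup\{\mathbf 1_B\}).
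$$
Both sets are nonempty, compact and convex. The first is a zonoid-trimmed region in the sense of Koshevoy and Mosler (1997). Let $\pi_0$ and $\pi_B$ be the Euclidean projections onto them. Put
$$
f_i^B(\theta)=\frac8{\delta^2}\Big(\theta_i^2+\|\theta-\pi_B(\theta)\|^2\Big),
\qquad
\alpha_i=\big(1-f_i^B(\theta)\big)_+.
$$

In instance $B$, the Byzantine set is $B$. Client $i$ draws $j\in[n]$ and $\sigma\in\{\pm1\}$ uniformly and independently. Its example is $x=(B,i,j,\sigma)$, $y=\sigma$. Define
$$
h_\theta(x)=\sigma(\alpha_i-\alpha_j+\alpha_i\alpha_j),\qquad
\ell(p,y)=\tfrac12|p-y|,\qquad
L(\theta;\xi)=f_i^B(\theta).
$$
Since $B$ is part of $x$, the model and the losses are the same functions in every instance. We have $h_\theta(x)\in[-1,1]$ and
$$
\ell(h_\theta;\xi)=\tfrac12(1-\alpha_i)(1+\alpha_j)\le1-\alpha_i\le L(\theta;\xi).
$$

The squared distance to $\mathcal K_B$ is convex and has the $2$-Lipschitz gradient $2(\theta-\pi_B(\theta))$. So $f_i=f_i^B$ is convex and $32\delta^{-2}$-smooth. It vanishes at $\mathbf 1_B$ for every $i\notin B$. We let all clients follow the protocol. This establishes properties 1 and 2.

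**Step 2: Queries rarely reveal anything.** The answer to a query $\theta$ depends on $B$ only through $\pi_B(\theta)$. Say that $\theta$ *exposes* $B$ if
$$
\langle\theta-\pi_0(\theta),\ \mathbf 1_B-\pi_0(\theta)\rangle>0.
$$
If $\theta$ does not expose $B$, then $\langle\theta-\pi_0(\theta),v-\pi_0(\theta)\rangle\le0$ for all $v\in\mathcal K_B$. Hence $\pi_B(\theta)=\pi_0(\theta)$.

A fixed $\theta$ exposes $B\sim P$ with probability less than $1/(4N)$. Otherwise, conditioning $P$ on exposure would give a distribution $Q\le4NP$. Its mean $v$ would lie in $\mathcal K_0$ and satisfy $\langle\theta-\pi_0(\theta),v-\pi_0(\theta)\rangle>0$. This contradicts the characterization of the projection.

Fix the algorithm's random seed, and consider a reference run in which all answers are computed with $\pi_0$. Its queries do not depend on $B$. By a union bound, with probability at least $3/4$ none of them exposes $B$. In that case the real run equals the reference run, by induction on the queries.

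Averaging over $B$, there is a fixed $B$ for which no query exposes $B$, with probability at least $3/4$ over the seed. We work on this event.

**Step 3: Each queried model serves few clients.** Fix a queried $\theta$. Let $A=\{i:\alpha_i>0\}$, and write $v=\pi_0(\theta)=\pi_B(\theta)$. For $i\in A$ we have $f_i^B(\theta)<1$, so
$$
v_i\le|\theta_i|+\|\theta-v\|\le\sqrt{2\big(\theta_i^2+\|\theta-v\|^2\big)}<\delta/2.
$$
Write $v=\mathbb E_{B'\sim Q}\mathbf 1_{B'}$ with $Q\le4NP$. Then $\mathbb E_Q|A\cap B'|\le\delta|A|/2$. Jensen's inequality and Fact 2 give
$$
\begin{aligned}
e^{-\delta|A|/2}
&\le\mathbb E_Q\,e^{-|A\cap B'|}
\le4N\,\mathbb E_P\,e^{-|A\cap B'|}\\
&\le4N\Big(1-(1-e^{-1})\frac{|A|}n\Big)^{b_f}
\le4N\,e^{-(1-e^{-1})\delta|A|}.
\end{aligned}
$$
Since $1/2-e^{-1}>1/8$, it follows that
$$
|A|\le q:=\frac{8\ln(4N)}{\delta}.
$$

**Step 4: Unserved pairs force errors.** Call an ordered pair $(i,j)$, possibly with $i=j$, *covered* if one of the $K$ output models has $\alpha_i\alpha_j>0$. By Step 3 and (9), the number of covered pairs is at most
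$$
Kq^2\le\frac{64\,n^2}{23^2}\le\frac{n^2}8.
$$

Suppose $(i,j)$ is not covered. Then every output model predicts $\sigma(\alpha_i-\alpha_j)$ on both $(B,i,j,\sigma)$ and $(B,j,i,-\sigma)$. The combiner $\psi$ therefore returns the same value on these two inputs. Their labels are opposite, so their losses sum to one.

Let $S\subseteq\mathcal H$ have size at least $n/2$. At least $|S|^2-n^2/8\ge|S|^2/2$ pairs in $S\times S$ are not covered. Each gives two triples $(i,j,\sigma)$. The map $(i,j,\sigma)\mapsto(j,i,-\sigma)$ is an involution of these triples without fixed points, so their total loss is at least $|S|^2/2$. Each triple has probability $1/(2n)$ under the distribution of its client. Thus
$$
\frac1{|S|}\sum_{i\in S}R_i(F)\ge\frac{|S|}{4n}\ge\frac18.
$$
This proves property 3. ∎

## Appendix D: Proof of Theorem 3

After training on a group, call the group *accepted* if every member reports a risk of at most $\varepsilon_0$. Every group of honest clients is accepted. Conversely, the model of an accepted group has risk at most $\varepsilon_0$ on each honest member, whatever the attackers did during training.

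**Item 1.** Train on all pairs. Choose a maximal matching among the rejected pairs, and remove its clients. Each matched pair contains an attacker, so at most $b$ honest clients are removed. By maximality, every pair in the remaining set $S$ is accepted.

If $|S|\ge2$, merge the pair models $h_{ij}$ by (2). For $i\in S\cap\mathcal H$, Lemma 1 gives
$$
R_i(F)\le\sum_{j\in S\setminus\{i\}}R_i(h_{ij})\le n\varepsilon_0.
$$
If $|S|=1$, output a model trained by that client alone. If $S$ is empty, any output satisfies the claim.

**Item 2.** Let $\nu=\lceil(b_f+1)/r\rceil$. Train on every union of at most $2\nu$ intervals of $[n]$. There are at most $(n+1)^{4\nu}$ such sets. Regard the empty set as accepted, with an arbitrary model.

By exhaustive search, choose disjoint and possibly empty sets $S_1,\dots,S_r$ of maximum total size such that $S_a\cup S_{a'}$ is an accepted group for all $a\ne a'$.

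The set $\mathcal H$ is a union of at most $b_f+1$ disjoint intervals. It can therefore be split into $r$ parts, each a union of at most $\nu$ intervals. This split is a valid choice, so the chosen sets omit at most $b$ clients.

Let $h_{aa'}$ be the model of $S_a\cup S_{a'}$, and output $F=\operatorname{Merge}_{[r]}(h)$. For an honest client $i\in S_a$, Lemma 1 gives
$$
R_i(F)\le\sum_{a'\ne a}R_i(h_{aa'})\le r\varepsilon_0.
$$
This proves Item 2. ∎
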